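# A Short Proof of the Approximation Guarantee for Budgeted Edge Data Caching

Claude

*Autonomous unpublished manuscript*

***Abstract*—The budgeted edge data caching (BEDC) problem asks for at most $\mathcal B$ edge servers on which to cache a piece of data so that the users' total latency reduction is largest. Xia et al. proved that their algorithm $\alpha$-BEDC is optimal when $\mathcal B\le\alpha$ and achieves at least $\frac{\alpha}{\alpha+1}(1-\frac1e)$ of the optimum otherwise. We derive both statements from one averaging inequality about a single user. The proof keeps the shrinking optimality gap of the classical greedy analysis, but needs no submodularity, no telescoping of marginal gains and no case distinction. It also removes the factor $\frac{\alpha}{\alpha+1}$. For $\mathcal B>\alpha$ it gives the ratio $1-(1-\frac{\alpha}{\mathcal B})(1-\frac1{\mathcal B})^{\mathcal B-\alpha}$, which is the algorithm's exact worst-case ratio when servers may cover arbitrary sets of users.**

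***Keywords*—mobile edge computing, data caching, greedy algorithm, approximation ratio**

## I. Introduction

In mobile edge computing, an app vendor can shorten data retrieval by placing replicas of popular data on servers near its users. Each replica has a cost, so the vendor must decide where a limited number of them will help most. Xia et al. [1] formalized this as the BEDC problem. Their algorithm, $\alpha$-BEDC, finds the best $\alpha$ servers by enumeration and spends the rest of the budget $\mathcal B$ greedily. Their main result [1, Theorems 2, 5 and 6] is that its output $S$ is optimal when $\mathcal B\le\alpha$ and always satisfies

$$\mathcal Z(S)\ \ge\ \frac{\alpha}{\alpha+1}\Bigl(1-\frac1e\Bigr)\mathcal Z(OPT),\tag{1}$$

where $\mathcal Z$ is the caching benefit and $OPT$ is an optimal strategy.

Their proof follows an auxiliary greedy solution one step beyond the budget and then pays for the extra server. A shorter route is the classical analysis of the greedy algorithm [2], [3], presented for this type of objective in [4, Section 2.5]. It proves that $\mathcal Z$ is submodular, telescopes over the optimal servers, finds a large marginal gain and solves a recurrence. Both routes need a separate argument for $\mathcal B\le\alpha$.

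The model allows a more direct approach because **each user needs only one of the optimal servers.** Suppose, for example, that the optimum has four servers and we add two of them, chosen at random, to the current strategy. Each user receives the server it needs with probability one half, and otherwise loses nothing. Hence the best two servers close at least half of the gap to the optimum. This reasoning applies to any number of added servers, so it covers both the enumeration and the greedy rounds.

Sampling from the optimum [5] and assigning each user to one optimal server [6] are established ideas. We combine them to make the following contributions:

- We give a short, self-contained proof of the main result of [1], with one inequality for both phases of the algorithm and both ranges of the budget.
- The same proof gives a ratio of at least $1-1/e$ for every $\alpha\ge1$.
- We show that the ratio it gives is exact for $\alpha$-BEDC when coverage sets are unrestricted.

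Section II states the problem. Section III contains the algorithm and the complete proof. Section IV compares the proof with earlier ones and establishes tightness. Section V discusses related work, and Section VI concludes.

**Table I. Summary of Notations**

| Notation | Description |
|---|---|
| $V=\{v_1,\dots,v_N\}$ | edge servers |
| $M$ | app users |
| $\mathcal B$ | number of replicas allowed |
| $\mathcal D_T$ | hop threshold |
| $Z_m^i$ | benefit to user $m$ of a replica on $v_i$ |
| $Z_m(A)$ | benefit to user $m$ of strategy $A$ |
| $\mathcal Z(A)$ | total benefit of strategy $A$ |
| $\beta$ | $\min\{\alpha,\mathcal B\}$ |

## II. Problem Formulation

### A. Problem Statement

We use the model of [1]. The edge servers are the nodes of a graph, and each server covers a set of users. Let $d(m,v_i)$ be the least number of hops from a server covering user $m$ to server $v_i$, or $\infty$ if there is no such path. A replica on $v_i$ offers $m$ the benefit

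$$Z_m^i=\max\{\mathcal D_T-d(m,v_i),\,0\},$$

where $\mathcal D_T=2$ by default. A strategy is a set $A\subseteq V$, and each user retrieves the data from its best replica:

$$Z_m(A)=\max_{v_i\in A}Z_m^i,\qquad \mathcal Z(A)=\sum_{m\in M}Z_m(A),\tag{2}$$

with $Z_m(\varnothing)=0$. The goal is to maximize $\mathcal Z(A)$ subject to $|A|\le\mathcal B$.

The budget is a positive integer, and a budget above $N$ is replaced by $N$. Adding a server never lowers any user's benefit, so we may fix an optimal strategy $OPT$ with exactly $\mathcal B$ servers.

### B. Problem Hardness

For completeness, we give a brief proof of the hardness result of [1]. It is not used later.

**Theorem 1.** *BEDC is $\mathcal{NP}$-hard, even for $\mathcal D_T=2$.*

*Proof:* Deciding whether an $N$-node graph has a dominating set of size $\mathcal B\le N$ is $\mathcal{NP}$-complete [7]. Take this graph as the server graph, and give each server one user covered by it alone. Let $\Gamma(A)$ consist of $A$ and its neighbours. Then $\mathcal Z(A)=|A|+|\Gamma(A)|$. A feasible $A$ therefore has benefit at least $\mathcal B+N$ exactly when it is a dominating set of size $\mathcal B$. ■

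## III. Strategy Formulation

### A. The $\alpha$-BEDC Algorithm

A *greedy round* replaces the current set $A$ by a set $A\cup\{v\}$, $v\in V$, of largest benefit. If no server increases the benefit, the round leaves $A$ unchanged. In either case the resulting benefit is $\max_{v\in V}\mathcal Z(A\cup\{v\})$. Ties are broken arbitrarily.

**Algorithm 1** $\alpha$-BEDC [1], for an integer $\alpha\ge1$

1. Set $\beta=\min\{\alpha,\mathcal B\}$.
2. Let $C$ be the family of $\beta$-element subsets of $V$ of largest benefit.
3. If $\mathcal B>\alpha$, add to $C$ the set obtained from $\varnothing$ by $\beta$ greedy rounds.
4. Apply $\mathcal B-\beta$ greedy rounds to each member of $C$.
5. Return a resulting set $S$ of largest benefit.

Each round is evaluated against the current set, as in the description and analysis in [1]. We accordingly read the argument $c$ in Line 27 of the pseudo-code there as *candidate*.

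### B. Approximation Guarantee

**Theorem 2.** *For all integers $\alpha\ge1$ and $1\le\mathcal B\le N$, and all nonnegative benefits $Z_m^i$, the output of $\alpha$-BEDC satisfies $\mathcal Z(S)\ge(1-\rho)\,\mathcal Z(OPT)$, where*

$$\rho=\Bigl(1-\frac{\beta}{\mathcal B}\Bigr)\Bigl(1-\frac1{\mathcal B}\Bigr)^{\mathcal B-\beta}\le\frac1e\tag{3}$$

*and $0^0=1$.*

*Proof:* Let $A\subseteq V$ and $1\le b\le\mathcal B$, and let $R$ be a uniformly random $b$-element subset of $OPT$. Fix a user $m$ and one server of $OPT$ that is best for $m$. With probability $b/\mathcal B$ this server lies in $R$, and then $Z_m(A\cup R)\ge Z_m(OPT)$. Otherwise we still have $Z_m(A\cup R)\ge Z_m(A)$. Taking expectations and summing over the users gives

$$\mathbb E\,\mathcal Z(A\cup R)\ \ge\ \frac b{\mathcal B}\,\mathcal Z(OPT)+\Bigl(1-\frac b{\mathcal B}\Bigr)\mathcal Z(A).\tag{4}$$

The best $b$-element subset of $V$ to add to $A$ does at least as well as this average. It therefore leaves at most $1-b/\mathcal B$ times the gap $\mathcal Z(OPT)-\mathcal Z(A)$.

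The empty set has gap $\mathcal Z(OPT)$. Line 2 makes such a best choice with $b=\beta$, and Line 4 follows it with $\mathcal B-\beta$ best choices with $b=1$. The resulting set, and hence also $S$, has gap at most $\rho\,\mathcal Z(OPT)$. Finally, $1-x\le e^{-x}$ gives $\rho\le e^{-\beta/\mathcal B}e^{-(\mathcal B-\beta)/\mathcal B}=1/e$. ■

This proves the main result of [1] in full. If $\mathcal B\le\alpha$, then $\rho=0$ and $S$ is optimal. For every budget, $1-\rho\ge1-1/e$, which implies (1).

## IV. Analytical Evaluation

Nothing in this section is needed for Theorem 2.

### A. Comparison with Earlier Proofs

Table II lists the steps each approach uses to obtain the main result from the definition (2).

**Table II. Ingredients of the Proofs**

| Ingredient | Xia et al. [1] | Classical route [3], [4] | Section III |
|---|---|---|---|
| Diminishing marginal gains | used implicitly | proved first | not used |
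| Bounding the gap by a sum of marginal gains | yes | yes | replaced by (4) |
| Iterating a bound on the gap | yes | yes | yes |
| Auxiliary greedy set of Line 3 | yes | yes | not used |
| Exceeding the budget and correcting for it | yes | no | no |
| Separate argument for $\mathcal B\le\alpha$ | yes | yes | no |

The iteration is the classical one, and for $b=1$ inequality (4) gives the usual one-step estimate. For plain greedy on maximum coverage, the direct pigeonhole argument [8] is about as short as ours. The simplification for BEDC is that (4) is read directly from the model, handles graded benefits without a reduction, and treats the enumeration as one more step of the same kind.

Submodularity is not hidden in the argument. Suppose each $Z_m$ is an arbitrary nonnegative, nondecreasing set function, so that $\mathcal Z$ need not be submodular. Fix any set $O$ of $\mathcal B$ servers, sample $R$ from $O$, and replace $Z_m(OPT)$ by $\max_{v\in O}Z_m(\{v\})$. The same proof then gives

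$$\mathcal Z(S)\ge(1-\rho)\sum_{m\in M}\max_{v\in O}Z_m(\{v\}).$$

### B. Tightness

The short proof loses nothing in the worst case. We adapt the familiar row-and-column example for the greedy algorithm (cf. [2], [8]). As in the formal model of [1], coverage sets are not required to have a particular geometric shape.

**Theorem 3.** *Let $\mathcal B>\alpha\ge1$ be integers and let $\varepsilon>0$. If servers may cover arbitrary sets of users, there is an instance with $\mathcal D_T=2$ on which every run of $\alpha$-BEDC has $\mathcal Z(S)<(1-\rho+\varepsilon)\,\mathcal Z(OPT)$.*

*Proof:* For $\alpha\le t\le\mathcal B$, put $u_t=(1-\alpha/\mathcal B)(1-1/\mathcal B)^{t-\alpha}$. Define

$$x_t=\frac1{\mathcal B}\quad(1\le t\le\alpha),\qquad x_t=\frac{u_{t-1}}{\mathcal B}\quad(\alpha<t\le\mathcal B),\qquad x_0=u_{\mathcal B}=\rho.$$

Then $x_1+\dots+x_t=1-u_t$ for $t\ge\alpha$, so $x_0+\dots+x_{\mathcal B}=1$. Also $x_\alpha>x_{\alpha+1}>\dots>x_{\mathcal B}$.

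Choose an integer $L>\mathcal B/\varepsilon$ for which every $Lx_t/\mathcal B$ is an integer. Arrange $L$ users in rows $0,\dots,\mathcal B$ and $\mathcal B$ columns, with $Lx_t/\mathcal B$ users in each cell of row $t$. Each column has a server covering exactly that column. Each row $t\ge1$ has a server $r_t$ covering that row and one additional user of its own. There are no links, so the benefit is twice the number of covered users.

The servers $r_1,\dots,r_\alpha$ cover disjoint sets of $L/\mathcal B+1$ users, and every other server covers fewer. Thus Lines 2 and 3 both produce only $\{r_1,\dots,r_\alpha\}$.

Suppose the current set is $\{r_1,\dots,r_{t-1}\}$ with $\alpha<t\le\mathcal B$. A column server adds $Lu_{t-1}/\mathcal B=Lx_t$ users. The server $r_t$ adds $Lx_t+1$, and every later row server adds fewer than $r_t$. Hence $r_t$ is chosen.

The output therefore covers $(1-\rho)L+\mathcal B$ users, whereas the $\mathcal B$ column servers cover $L$. The ratio is at most $1-\rho+\mathcal B/L<1-\rho+\varepsilon$. ■

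Table III shows the guarantees for $\alpha=2$ and the budgets used in the experiments of [1].

**Table III. Worst-Case Guarantees for 2-BEDC**

| $\mathcal B$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Xia et al. [1] | 100% | 42.1% | 42.1% | 42.1% | 42.1% | 42.1% |
| Theorem 2 | 100% | 77.8% | 71.9% | 69.3% | 67.8% | 67.0% |

## V. Related Work

The objective (2) is the maximization form of facility location. Cornuéjols, Fisher and Nemhauser [2] proved that the greedy algorithm attains the ratio $1-(1-1/\mathcal B)^{\mathcal B}$ for it. Nemhauser, Wolsey and Fisher [3] extended this to monotone submodular functions. Since $\alpha$-BEDC includes the greedy solution among its candidates, the ratio $1-1/e$ already follows from their work, and we do not claim it as new. Williamson and Shmoys [4] give a textbook treatment, and Hochbaum and Pathria [8] analyze coverage problems directly. Chakrabarty and Cote [9] give a dual-fitting proof.

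Adding several elements in one step was also studied in [3], and Liu et al. [10] refined that analysis using curvature. Both rely on submodularity, and (3) is a bound of the same type for steps of unequal size. Skowron and Faliszewski [6] studied combinations of exhaustive search and greedy selection for maximum coverage, including the order used by $\alpha$-BEDC.

The arguments closest to ours are those of Young [5] and of Skowron and Faliszewski [6]. Young compares a greedy choice with a set drawn at random according to an optimal solution and tracks a logarithmic invariant. Skowron and Faliszewski make one optimal set responsible for each covered element. Reassigning clients to their optimal facilities is likewise standard in facility location, as in the work of Charikar and Guha [11]. Our proof applies these ideas to a random subset of the optimum of any size, which reduces the analysis of $\alpha$-BEDC to the single inequality (4).

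## VI. Conclusion

We proved the approximation theorem for $\alpha$-BEDC from the observation that the best $b$ additional servers close at least a fraction $b/\mathcal B$ of the gap to the optimum. This gives optimality for $\mathcal B\le\alpha$ and a ratio of at least $1-1/e$ for every budget. The ratio $1-\rho$ is exact for unrestricted coverage sets. We have not determined whether the algorithm has a better ratio when coverage areas are geometric, for example discs in the plane.
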